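# Optimal Adaptive Regret with Two Experts and in Online Convex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The adaptive regret of an online algorithm is its largest regret on any interval of rounds. For Lipschitz convex losses its optimal order is $\sqrt T$, but the optimal constant has remained unknown, even for two experts. We show that the minimax adaptive regret with two experts and $T$ rounds is $\sqrt{T/2}-\frac12+o(1)$, and we give an efficient player that is within $\frac12$ of optimal for every $T$. We also solve the problem with an unknown horizon, in every dimension. On any centrally symmetric convex set of diameter $D$, with gradients of norm at most $G$, the optimal guarantee at time $t$ is $\kappa DG\sqrt t$, where $\kappa\approx0.781$ solves $2\kappa\int_0^\kappa e^{y^2/2}dy=e^{\kappa^2/2}$. The algorithm that attains it has the per-round complexity of gradient descent.

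**Keywords:** adaptive regret, experts, online convex optimization, minimax, anytime

## 1 Introduction

In online convex optimization, a player repeatedly picks a point in a convex set and then suffers a convex loss chosen by an adversary. The *regret* compares the player with the best fixed point over the whole game. A small regret can hide long stretches of poor play, since early gains offset later losses. The *adaptive regret* of Hazan and Seshadhri (2009) rules this out by taking the largest regret over all intervals of rounds.

Suppose the set has diameter $D$ and the gradients have norm at most $G$. The analysis of online gradient descent (Zinkevich, 2003) applies to every interval. It gives adaptive regret $DG\sqrt T$ in the *fixed-time setting*, where the number of rounds $T$ is known. In the *anytime setting*, where the bound must hold at all times $t$, it gives $DG\sqrt{2t}$. Fixed Share (Herbster and Warmuth, 1998; Cesa-Bianchi et al., 2012) and strongly adaptive methods (Daniely et al., 2015; Jun et al., 2017) also control all intervals, with extra logarithmic factors. Adamskiy et al. (2016) found the exactly optimal adaptive regret for the mix loss. To our knowledge, no such result was known for linear or Lipschitz convex losses.

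### 1.1 The Question of Exact Constants

Much more is known about ordinary regret. With two experts, the fixed-time optimum is $\sqrt{T/2\pi}+O(1)$ (Cover, 1967), and it can be attained in constant time per round (Greenstreet et al., 2022). The anytime optimum is about $0.653\sqrt t$ (Harvey et al., 2020). Abernethy et al. (2008) solved the fixed-time game on high-dimensional Euclidean balls. Recent work studies continuum limits with more experts (Calder and Drenska, 2026) and with switching costs (arXiv:2612.29752). Panigrahy and Popat (2013) study regret summed over a partition into intervals, which lets one interval compensate for another.

**Known results:** With two experts, the optimal leading constant of adaptive regret lies between $0.398$ and $1$ in the fixed-time setting, and between $0.653$ and $\sqrt2$ in the anytime setting. The lower bounds are those for ordinary regret.

**Our contribution:** The two constants are $1/\sqrt2$ and $\kappa\approx0.781$. More precisely:

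- The fixed-time value $V_T$ satisfies $\sqrt{T/2}-\frac12<V_T\le\sqrt{T/2}$, and $V_T=\sqrt{T/2}-\frac12+o(1)$ (Theorems 6 and 8).
- Adaptive regrets $R_1$ and $R_2$ against the two experts are jointly achievable if $R_1R_2\ge T/2$, and only if $(R_1+\frac12)(R_2+\frac12)>T/2$ (Theorem 6). By contrast, for ordinary regret one can have $R_1=O(1)$ and $R_2=O(\sqrt{T\log T})$ (Kapralov and Panigrahy, 2011; Koolen, 2013).
- The optimal anytime guarantee is $\kappa DG\sqrt t$ on every centrally symmetric convex set (Theorems 10 and 11). This improves even on the bound for gradient descent tuned to the horizon.

The fixed-time result comes from an area computation. The states from which the player can survive $n$ more rounds form a convex region in the plane, and each extra round removes almost exactly half a unit of its area. The constant rate is analogous to the constant loss of area under curve shortening (Gage and Hamilton, 1986). Kohn and Serfaty (2006) and Guillen and Kobzar (2026) relate curvature flows to balancing games. Recursions on sets of regret pairs appear in Koolen (2013) and Kamble et al. (2016).

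The anytime algorithm uses the potential of Harvey et al. (2020) with a different scaling, and confines its state to a growing ball.

**Text organization:** Section 2 defines the problem. Section 3 solves the fixed-time game by a recursion on convex regions, and Section 4 computes its value. Section 5 obtains $\kappa$ from a continuous-time problem, and Section 6 proves that it is optimal in discrete time. Section 7 describes what remains open.

## 2 Adaptive Regret

Let $\mathcal X\subset\mathbb R^d$ be a compact convex set of diameter $D>0$ that lies in a Euclidean ball of radius $r$. If $\mathcal X$ is centrally symmetric, we may take $r=D/2$. In round $t$ the **player** picks $x_t\in\mathcal X$. The **adversary** then reveals a convex loss $\ell_t$ and a subgradient $\nabla_t$ of $\ell_t$ at $x_t$ with $\|\nabla_t\|\le G$. The **adaptive regret** is
$$
\mathrm{AdaReg}(T):=\max_{1\le s\le t\le T}\ \sup_{v\in\mathcal X}\ \sum_{i=s}^t\big(\ell_i(x_i)-\ell_i(v)\big).
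$$
Write $z_+:=\max\{z,0\}$. The **suffix regret** against $v$ is defined by $S_0(v):=0$ and
$$
S_t(v):=\big(S_{t-1}(v)+\ell_t(x_t)-\ell_t(v)\big)_+ .
$$
It is the largest regret against $v$ on a possibly empty interval ending at $t$. Hence $\mathrm{AdaReg}(T)=\max_{t\le T}\sup_vS_t(v)$.

### 2.1 Two Experts

With two experts, the player puts mass $p_t\in[0,1]$ on expert 1 and the rest on expert 2. Each expert receives a cost in $[0,1]$, and the player pays the weighted average. Let $\delta_t\in[-1,1]$ be the cost of expert 1 minus that of expert 2. This is the game above with $\mathcal X=[0,1]$, $\ell_t(p)=\delta_tp$ and $D=G=1$.

The **state** is the pair $(a_t,b_t):=(S_t(1),S_t(0))$ of suffix regrets against experts 1 and 2. It starts at the origin and evolves by
$$
a_t=\big(a_{t-1}-(1-p_t)\delta_t\big)_+,\qquad b_t=\big(b_{t-1}+p_t\delta_t\big)_+ .
$$
A pair $R_1,R_2\ge0$ is **achievable** in $T$ rounds if some player guarantees $a_t\le R_1$ and $b_t\le R_2$ for all $t\le T$. The minimax adaptive regret $V_T$ is the infimum of the $R$ for which $(R,R)$ is achievable.

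### 2.2 Transferring Lower Bounds

**Proposition 1.** *Every lower bound on adaptive regret with two experts holds on $\mathcal X$ after multiplication by $DG$.*

*Proof.* Choose $v_0,v_1\in\mathcal X$ at distance $D$ and set $p(x):=\langle v_1-v_0,x-v_0\rangle/D^2$. Every $x\in\mathcal X$ is within distance $D$ of both points, so $p(x)\in[0,1]$. Use the losses $\ell_t(x)=DG\,\delta_t\,p(x)$. The regrets against $v_1$ and $v_0$ are then $DG$ times those of the two-experts player $p_t=p(x_t)$. ∎

We consider deterministic players. Our lower bounds also hold for the expected adaptive regret of randomized players. Indeed, on a fixed sequence of linear losses, replacing each play by its mean cannot increase this quantity, by Jensen's inequality.

## 3 A Dynamic Program on Convex Regions

We describe regions of states through the gap $g=b-a$. A **profile** is a concave function $\Psi:\mathbb R\to\mathbb R$ that, for some $\alpha$ and $\beta$, equals $2\alpha+g$ near $-\infty$ and $2\beta-g$ near $+\infty$. It is 1-Lipschitz and lies below both lines. Therefore its region
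$$
K(\Psi):=\{(a,b)\in\mathbb R^2: a+b\le\Psi(b-a)\}
$$
is convex, lies in $\{a\le\alpha,\ b\le\beta\}$, and is *down-closed*: decreasing a coordinate never leaves it. The quadrant $Q:=\mathbb R_{\ge0}^2$ is given by $a+b\ge|b-a|$.

### 3.1 Averaging and Trimming

The **average** of a profile is
$$
H\Psi(g):=\tfrac12\big(\Psi(g+1)+\Psi(g-1)\big).
$$
This is again a profile, and $H\Psi\le\Psi$. For every $g$, the sum $\sum_{j\in\mathbb Z}(\Psi-H\Psi)(g+j)$ telescopes to half the difference of the two limiting slopes, which is $1$. Integrating over $g\in[0,1]$ gives
$$
\int_{\mathbb R}(\Psi-H\Psi)(g)\,dg=\sum_{j\in\mathbb Z}(\Psi-H\Psi)(j)=1. \tag{1}
$$

Averaging accounts for one round before positive parts are taken. As in Harvey et al. (2020) and Greenstreet et al. (2022), the player uses a centered difference, and concavity handles fractional costs.

**Lemma 2.** *Let $\Psi$ be a profile, let $g=b-a$, and let $(a',b')=(a-(1-p)\delta,\ b+p\delta)$.*

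1. *If $(a,b)\in K(H\Psi)$, then the choice*
$$
p=\tfrac12+\tfrac14\big(\Psi(g+1)-\Psi(g-1)\big)\in[0,1] \tag{2}
$$
*gives $(a',b')\in K(\Psi)$ for all $\delta\in[-1,1]$.*
2. *If some $p$ gives $(a',b')\in K(\Psi)$ for both $\delta=\pm1$, then $(a,b)\in K(H\Psi)$.*

*Proof.* We have $b'-a'=g+\delta$ and $a'+b'=a+b+(2p-1)\delta$. In the first case,
$$
a'+b'\le\tfrac{1+\delta}2\Psi(g+1)+\tfrac{1-\delta}2\Psi(g-1)\le\Psi(g+\delta).
$$
In the second, average the inequalities $a+b\pm(2p-1)\le\Psi(g\pm1)$. ∎

A second operation accounts for the positive parts. If $\Psi(0)\ge0$, then $\{g:\Psi(g)\ge|g|\}$ is an interval $[-\alpha',\beta']$ containing $0$. The **trimmed** profile $\Psi^\circ$ equals $\Psi$ on this interval, $2\alpha'+g$ to its left, and $2\beta'-g$ to its right. Note that $\Psi^\circ\le\Psi$ and $(\Psi^\circ)^\circ=\Psi^\circ$.

**Lemma 3.** *If $\Psi(0)\ge0$, then $K(\Psi^\circ)\cap Q=K(\Psi)\cap Q$. Moreover, $(a,b)\in K(\Psi^\circ)$ implies $(a_+,b_+)\in K(\Psi^\circ)$.*

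*Proof.* The two profiles agree on $[-\alpha',\beta']$, and both are less than $|g|$ elsewhere. This proves the first claim.

For the second, $K(\Psi^\circ)$ contains $(0,\beta')$ and lies in $\{b\le\beta'\}$. If $a<0$, then $(a_+,b_+)\le(0,\beta')$ coordinatewise, and down-closedness applies. The case $b<0$ is symmetric, and in the remaining case the point does not move. ∎

### 3.2 The Winning States

Given $R_1,R_2\ge0$, define
$$
\Psi_0(g):=\min\{2R_1+g,\ 2R_2-g\},\qquad\Psi_{n+1}:=(H\Psi_n)^\circ. \tag{3}
$$
The recursion stops, leaving $\Psi_{n+1}$ undefined, when $H\Psi_n(0)<0$. We have $K(\Psi_0)=\{a\le R_1,\ b\le R_2\}$, and every $\Psi_n$ satisfies $\Psi_n^\circ=\Psi_n\le\Psi_0$. Let $[-\alpha_n,\beta_n]$ be the interval on which $\Psi_n(g)\ge|g|$. In particular, $\alpha_0=R_1$ and $\beta_0=R_2$.

**Proposition 4.** *The pair $(R_1,R_2)$ is achievable in $T$ rounds if and only if $\Psi_T$ is defined.*

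*Proof.* If $\Psi_T$ is defined, its region contains the origin. In round $t$, play (2) with $\Psi=\Psi_{T-t}$. Since $K(\Psi_{n+1})\subseteq K(H\Psi_n)$, Lemmas 2 and 3 show by induction that $(a_t,b_t)\in K(\Psi_{T-t})\subseteq K(\Psi_0)$.

For the converse, call a state in $Q\cap K(\Psi_0)$ *$n$-safe* if the player can stay in $K(\Psi_0)$ for $n$ more rounds from it. We claim that if a state is $n$-safe, then $\Psi_n$ is defined and the state lies in $K(\Psi_n)$. This is clear for $n=0$.

From an $(n+1)$-safe state, some $p$ leads to $n$-safe states for both $\delta=\pm1$. These lie in $K(\Psi_n)$, and by down-closedness so do the points before positive parts are taken. By Lemma 2, the original state lies in $K(H\Psi_n)$. Then so does the origin, so $\Psi_{n+1}$ is defined. By Lemma 3, the state lies in $K(\Psi_{n+1})$. ∎

## 4 The Fixed-Time Value

We do not need to solve recursion (3). It suffices to follow the area of the winning region,
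$$
A_n:=\operatorname{area}\big(K(\Psi_n)\cap Q\big)=\tfrac12\int_{\mathbb R}\big(\Psi_n(g)-|g|\big)_+\,dg .
$$
The factor $\frac12$ comes from the change of coordinates to $(a+b,\ b-a)$.

### 4.1 Each Round Costs Half a Unit of Area

**Lemma 5.** *If $A_n\ge\frac12$, then $\Psi_{n+1}$ is defined. Whenever $\Psi_{n+1}$ is defined,*
$$
A_n-\tfrac12\ \le\ A_{n+1}\ \le\ A_n-\tfrac12+\tfrac12(\alpha_n-\alpha_{n+1})+\tfrac12(\beta_n-\beta_{n+1}).
$$

*Proof.* Suppose $H\Psi_n(0)<0$. Then $H\Psi_n(g)<|g|$ for all $g$, since $H\Psi_n$ is 1-Lipschitz. Hence $\Psi_n(g)-|g|<(\Psi_n-H\Psi_n)(g)$ everywhere, and (1) gives $A_n<\frac12$. This proves the first claim.

By (1), the removed set $E:=K(\Psi_n)\setminus K(H\Psi_n)$ has area exactly $\frac12$. Trimming changes nothing inside $Q$, so
$$
A_{n+1}=A_n-\tfrac12+\operatorname{area}(E\setminus Q).
$$
It remains to bound the last term from above. Since $\Psi_n(g)=2\beta_n-g$ for $g\ge\beta_n$, we have $H\Psi_n(\beta_n+1)=\beta_n-1$. Thus $K(H\Psi_n)$ contains $(-1,\beta_n)$. It also contains $(0,\beta_{n+1})$, and it is convex and down-closed.

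As $E\subseteq\{b\le\beta_n\}$, the set $E\cap\{a<0\}$ therefore lies in the triangle with vertices $(-1,\beta_n)$, $(0,\beta_n)$ and $(0,\beta_{n+1})$. This triangle has area $\frac12(\beta_n-\beta_{n+1})$. The bound for $E\cap\{b<0\}$ is symmetric. ∎

**Theorem 6.** *The pair $(R_1,R_2)$ is achievable in $T$ rounds if $R_1R_2\ge T/2$, and only if $(R_1+\frac12)(R_2+\frac12)\ge\frac T2+\frac14$. In particular,*
$$
\sqrt{\frac T2+\frac14}-\frac12\ \le\ V_T\ \le\ \sqrt{\frac T2}.
$$

*Proof.* We have $A_0=R_1R_2$. If $A_0\ge T/2$, then Lemma 5 gives $A_n\ge(T-n)/2$ by induction, and $\Psi_T$ is defined. Conversely, if $\Psi_T$ is defined, summing the upper bounds in Lemma 5 gives
$$
0\le A_T\le R_1R_2-\tfrac T2+\tfrac12(R_1+R_2).
$$
Both claims now follow from Proposition 4. ∎

### 4.2 An Efficient Player

Recursion (3) creates breakpoints at non-integer gaps. Trimming at integers avoids them and keeps the same guarantee.

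**Theorem 7.** *There is a two-experts player with $\mathrm{AdaReg}(T)\le\sqrt{T/2}$ that uses $O(T^{3/2})$ arithmetic operations of pre-processing and $O(1)$ operations per round.*

*Proof.* Let $R=\sqrt{T/2}$ and $\Psi_0(g)=2R-|g|$. Take the smallest and largest *integers* $j$ with $H\Psi_n(j)\ge|j|$. Let $\Psi_{n+1}$ equal $H\Psi_n$ between them, with slope $1$ to the left and slope $-1$ to the right. Then $\Psi_{n+1}^\circ=\Psi_{n+1}\le H\Psi_n$. These are the only properties used by the player in Proposition 4, so it suffices to show that $\Psi_T$ is defined.

Set $\Sigma_n:=\sum_{j\in\mathbb Z}(\Psi_n(j)-|j|)_+$. Writing $R=m+\phi$ with $m$ an integer and $\phi\in[0,1)$, we get
$$
\Sigma_0=2(m^2+2m\phi+\phi)\ge2R^2=T.
$$
Now argue as in Lemma 5, using the sum in (1) in place of the integral. If $\Sigma_n\ge1$, then $H\Psi_n(0)\ge0$ and $\Sigma_{n+1}\ge\Sigma_n-1$. Hence $\Psi_T$ is defined.

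Each $\Psi_n$ is piecewise linear with breakpoints in $\mathbb Z\cap[-R,R]$. It takes $O(\sqrt T)$ operations to tabulate and $O(1)$ operations to evaluate. ∎

Feeding this player subgradients gives adaptive regret at most $DG\sqrt{T/2}$ for convex losses on any interval $\mathcal X\subset\mathbb R$.

### 4.3 The Additive Constant

The lower bound in Theorem 6 is asymptotically exact. We prove this in Appendix A by representing (3) through a reflected random walk.

**Theorem 8.** *As $T\to\infty$, we have $V_T=\sqrt{T/2}-\frac12+o(1)$.*

## 5 A Continuous-Time View of the Anytime Problem

### 5.1 Finding the Constant

We first explain informally where $\kappa$ comes from. Take $\mathcal X=[-1,1]$. We would like to maintain a number $\theta$ such that $S_t(v)\le\theta v-\Phi(t,\theta)$ for all $v$, where $\Phi$ is even and convex in $\theta$. Suppose $\theta$ moves as a Brownian motion reflected at $\pm\kappa\sqrt t$, and the player plays $\partial_\theta\Phi$. Three conditions arise.

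- By Itô's formula, the bound is preserved in the interior if $\partial_t\Phi+\frac12\partial_{\theta\theta}\Phi=0$.
- Reflection leaves the bound against the leading comparator unchanged if $\partial_\theta\Phi=1$ at $\theta=\kappa\sqrt t$.
- A new interval may start at any time, so the bound must be non-negative for every $v$. The extreme case is $\Phi=-\theta$ at $\theta=\kappa\sqrt t$.

These conditions lead to the following definitions. Let
$$
I(z):=\int_0^ze^{y^2/2}dy,\qquad M(z):=e^{z^2/2}-zI(z),\qquad f(t,g):=-\sqrt t\,M\big(g/\sqrt t\big),
$$
with $f(0,0):=0$. Then $M'=-I$ and $\partial_gf(t,g)=I(g/\sqrt t)$.

The function $2zI(z)-e^{z^2/2}$ is increasing on $[0,\infty)$, negative at $0$ and positive at $1$. Let $\kappa\approx0.781$ be its root, and set $\Phi:=f/I(\kappa)$. By the definition of $\kappa$,
$$
\frac{M(\kappa)}{I(\kappa)}=\kappa,\qquad\text{and}\qquad\frac{M(k)}{I(k)}>k\quad\text{for }0<k<\kappa. \tag{4}
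$$

### 5.2 The Discretization Error

The upper bound needs the sign of the discretization error of $f$, which was established by Harvey et al. (2020). The lower bound needs this error to be summable, as in the analysis of Greenstreet et al. (2022). We prove both facts from one integral formula.

**Lemma 9.** *For $t>0$, the map $s\mapsto f(t,\sqrt s)$ is convex and nondecreasing on $[0,\infty)$. Moreover, the error*
$$
\mathrm{err}(t,g):=f(t-1,g)-\tfrac12\big(f(t,g+1)+f(t,g-1)\big)
$$
*is non-negative if $t\ge2$ or $(t,g)=(1,0)$. It is at most $(t-1)^{-3/2}$ if $t\ge2$ and $|g|\le\sqrt{t-1}$.*

*Proof.* For $t>0$, and trivially for $t=g=0$,
$$
f(t,g)=\frac1{\sqrt{2\pi}}\int_{\mathbb R}\frac{\cosh(\lambda g)\,e^{-\lambda^2t/2}-1}{\lambda^2}\,d\lambda .
$$
Indeed, both sides are even in $g$, have second derivative $t^{-1/2}e^{g^2/2t}$, and equal $-\sqrt t$ at $g=0$ (integrate by parts). The first claim follows because $\cosh(\lambda\sqrt s)$ is a power series in $s$ with non-negative coefficients. The formula also gives
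$$
\mathrm{err}(t,g)=\frac1{\sqrt{2\pi}}\int_{\mathbb R}\cosh(\lambda g)\,e^{-\lambda^2(t-1)/2}\ \frac{1-e^{-\lambda^2/2}\cosh\lambda}{\lambda^2}\,d\lambda .
$$
Since $1+\lambda^2/2\le\cosh\lambda\le e^{\lambda^2/2}$, the last numerator lies in $[0,\lambda^4/8]$. So the error is non-negative. For $t\ge2$ and $z=g/\sqrt{t-1}$, it is at most
$$
\tfrac18\,\partial_g^4f(t-1,g)=\tfrac18(1+z^2)\,e^{z^2/2}\,(t-1)^{-3/2}.
$$
This is less than $(t-1)^{-3/2}$ when $|z|\le1$. ∎

## 6 Optimal Anytime Adaptive Regret

### 6.1 The Algorithm

Translate and rescale so that $\mathcal X$ lies in the unit ball and $G=1$. Start with $\theta_0=0\in\mathbb R^d$. In round $t$, write $\theta_{t-1}=\rho w$ with $\rho\ge0$ and $\|w\|=1$, and proceed as follows.

1. Set $y_t:=\frac12\big(\Phi(t,\rho+1)-\Phi(t,\rho-1)\big)w$. Play the Euclidean projection $x_t$ of $y_t$ onto $\mathcal X$.
2. If $\langle\nabla_t,y_t-x_t\rangle\ge0$, set $u_t:=-\nabla_t$. Otherwise, let $u_t$ be the component of $-\nabla_t$ orthogonal to $y_t-x_t$.
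3. Let $\theta_t$ be the projection of $\theta_{t-1}+u_t$ onto the ball of radius $\kappa\sqrt t$ about the origin.

A round takes one projection onto $\mathcal X$, two evaluations of $M$, and $O(d)$ other operations. Step 2 is the constraint reduction of Cutkosky (2020). The reduction of a radial potential to one dimension in the proof below follows McMahan and Orabona (2014).

**Theorem 10.** *This player guarantees $\mathrm{AdaReg}(t)\le2\kappa rG\sqrt t$ for all $t$. If $\mathcal X$ is centrally symmetric, the bound is $\kappa DG\sqrt t$.*

*Proof.* Fix $v\in\mathcal X$ and let $B_t(\theta):=\langle\theta,v\rangle-\Phi(t,\|\theta\|)$. We show by induction that $S_t(v)\le B_t(\theta_t)$. Both sides vanish at $t=0$. The inductive step uses four facts.

*First, $\ell_t(x_t)-\ell_t(v)\le\langle u_t,v-y_t\rangle$.* The left side is at most $\langle\nabla_t,x_t-v\rangle$, which settles the first case of Step 2. In the second case, let $\nu$ be the unit vector along $y_t-x_t$. Then $\langle\nabla_t,\nu\rangle<0$, and $\langle\nu,v-x_t\rangle\le0$ because $x_t$ is a projection. Hence
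$$
\langle u_t,v-y_t\rangle=\langle u_t,v-x_t\rangle=\langle\nabla_t,x_t-v\rangle+\langle\nabla_t,\nu\rangle\langle\nu,v-x_t\rangle\ge\langle\nabla_t,x_t-v\rangle .
$$

*Second, $B_{t-1}(\theta_{t-1})+\langle u_t,v-y_t\rangle\le B_t(\theta_{t-1}+u_t)$.* Since $\|u_t\|\le1$, we have $\xi:=\langle w,u_t\rangle\in[-1,1]$ and
$$
\|\theta_{t-1}+u_t\|^2\le\rho^2+2\rho\xi+1=\tfrac{1+\xi}2(\rho+1)^2+\tfrac{1-\xi}2(\rho-1)^2 .
$$
The claim follows because Lemma 9 then gives
$$
\Phi(t,\|\theta_{t-1}+u_t\|)\le\tfrac{1+\xi}2\Phi(t,\rho+1)+\tfrac{1-\xi}2\Phi(t,\rho-1)\le\Phi(t-1,\rho)+\langle y_t,u_t\rangle .
$$

*Third, $B_t(\theta_{t-1}+u_t)\le B_t(\theta_t)$.* We have $\partial_g\Phi(t,g)\ge1$ for $g\ge\kappa\sqrt t$. So if Step 3 moves the point by a distance $s$, then $\Phi$ decreases by at least $s$, while $\langle\theta,v\rangle$ decreases by at most $s$.

*Fourth, $0\le B_t(\theta_t)\le2\kappa\sqrt t$.* With $z:=\|\theta_t\|/\sqrt t\in[0,\kappa]$,
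$$
\frac{M(z)}{I(\kappa)}-z\ \le\ \frac{B_t(\theta_t)}{\sqrt t}\ \le\ \frac{M(z)}{I(\kappa)}+z .
$$
Since $M'=-I$, the left side decreases and the right side increases on $[0,\kappa]$. By (4), their values at $\kappa$ are $0$ and $2\kappa$.

The first three facts and the induction hypothesis give $S_{t-1}(v)+\ell_t(x_t)-\ell_t(v)\le B_t(\theta_t)$. The fourth lets us take the positive part of the left side, so $S_t(v)\le B_t(\theta_t)\le2\kappa\sqrt t$. Undoing the rescaling multiplies the bound by $rG$. ∎

### 6.2 A Matching Lower Bound

**Theorem 11.** *For every $\mathcal X$ and every player, there is a sequence of linear losses with*
$$
\limsup_{t\to\infty}\frac{\mathrm{AdaReg}(t)}{\sqrt t}\ge\kappa DG.
$$

*Proof.* By Proposition 1 we may work with two experts. Fix $0<c<\kappa$. We show that every finite history has an extension, to some later time $t$, with $\max\{a_t,b_t\}>c\sqrt t$. Applying this repeatedly with $c\uparrow\kappa$ proves the theorem.

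Suppose some history has no such extension. Choose $k\in(c,\kappa)$. Extend the history arbitrarily to a later time $t_0$ such that $c\sqrt t+1\le k\sqrt t$ for $t\ge t_0$. On every continuation,
$$
0\le a_t,b_t\le c\sqrt t\qquad\text{for all }t\ge t_0. \tag{5}
$$

Let $\delta_t$, for $t>t_0$, be independent uniform signs, and fix a large integer $T>t_0$. Define an auxiliary walk by $h_{t_0}:=0$ and the following two phases.

- For $t_0<t\le T$, let $h_t$ be $h_{t-1}+\delta_t$ clipped to $[-c\sqrt t,c\sqrt t]$.
- For $t>T$, let $h_t:=h_{t-1}+\delta_t$. Stop at the first time $\tau>T$ with $|h_\tau|\ge c\sqrt\tau$.

For $t_0<t\le\tau$ we have $|h_{t-1}|\le c\sqrt{t-1}$ and $|h_{t-1}+\delta_t|\le k\sqrt t$. In the second phase $h_t^2-t$ is a martingale, so $\mathbb E[\tau\wedge n]-T\le k^2\,\mathbb E[\tau\wedge n]$ for $n\ge T$. As $k<1$, it follows that $\mathbb E\tau<\infty$.

Now define
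$$
Z_t(h):=\min\{2a_t+h,\ 2b_t-h\},\qquad J_t(h):=Z_t(h)+\frac{f(t,h)}{I(k)} .
$$
The state update gives $Z_t(h+\delta_t)\ge Z_{t-1}(h)+(2p_t-1)\delta_t$, and the last term has conditional mean zero. By Lemma 9, on the event $\{t\le\tau\}$,
$$
\mathbb E\big[J_t(h_{t-1}+\delta_t)\mid\delta_1,\dots,\delta_{t-1}\big]\ge J_{t-1}(h_{t-1})-\frac{(t-1)^{-3/2}}{I(k)} .
$$

Clipping cannot decrease $J_t$. Indeed, for $h\in[c\sqrt t,k\sqrt t]$, (5) gives $b_t-a_t\le h$. So $Z_t(h)=2b_t-h$ has slope $-1$ there, while $f(t,h)/I(k)$ has slope at most $1$. The negative side is symmetric.

The errors above are summable. Also, $|J_t(h_t)|=O(\sqrt t)$ for $t\le\tau$, by (5). Optional stopping and dominated convergence therefore give $\mathbb E\,J_\tau(h_\tau)\ge-C$, where $C$ does not depend on $T$.

On the other hand, $|h_\tau|/\sqrt\tau\in[c,k]$. So $Z_\tau(h_\tau)\le2c\sqrt\tau-|h_\tau|\le k\sqrt\tau$, and $f(\tau,h_\tau)\le-M(k)\sqrt\tau$. Hence
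$$
J_\tau(h_\tau)\le-\eta\sqrt\tau\le-\eta\sqrt T,\qquad\text{where }\eta:=\frac{M(k)}{I(k)}-k>0\text{ by (4)}.
$$
For large $T$ this is a contradiction. ∎

## 7 On Fixed-Time Adaptive Regret in Higher Dimensions

For centrally symmetric sets in dimension $d\ge2$, our results place the fixed-time minimax adaptive regret between $DG(\sqrt{T/2}-\frac12)$ and $\kappa DG\sqrt T$. The leading constants differ by less than 11%, and we do not know the exact one. We also leave open the exact constants for general asymmetric sets and for three or more experts. The area argument relies on the boundary of the winning region being a curve, whose total change of slope is fixed. In higher dimensions, the volume lost in a round depends on the shape of the region.

## Appendix A. Proof of Theorem 8

Run recursion (3) with $R_1=R_2=R$, so that every $\Psi_n$ is even. We show that it continues for at least $2R^2+2R-o(R)$ steps. For any fixed $\epsilon>0$ and $R=\sqrt{T/2}-\frac12+\epsilon$, this number exceeds $T$ when $T$ is large. Proposition 4 and the lower bound in Theorem 6 then give Theorem 8.

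### A.1 A Random Walk Between Two Walls

Let $(U_n)$ be a simple symmetric random walk started at $0$. Set $X_0:=0$ and $Y_n:=X_{n-1}+U_n-U_{n-1}$, and let $X_n$ be $Y_n$ clipped to $[-\beta_n,\beta_n]$. Define the *overshoot* $O_n:=(|Y_n|-\beta_n)_+$, and let $\Delta_n:=\beta_{n-1}-\beta_n$. We claim that
$$
\Psi_n(g)=2\beta_n-\mathbb E|g-X_n|\qquad\text{and}\qquad\mathbb EO_n=2\Delta_n. \tag{6}
$$
The first identity holds for $n=0$. If it holds for $n-1$, then $H\Psi_{n-1}(g)=2\beta_{n-1}-\mathbb E|g-Y_n|$. By the symmetry of $Y_n$, we have $\mathbb E|\beta_n-Y_n|=\beta_n+\mathbb EO_n$. So the equation $H\Psi_{n-1}(\beta_n)=\beta_n$ is the second identity. For $|g|\le\beta_n$, the first identity now follows from $|g-Y_n|=|g-X_n|+O_n$. For $|g|>\beta_n$, both of its sides equal $2\beta_n-|g|$.

Since $O_n\le1+\Delta_n$, (6) gives $\Delta_n\le1$. Consequently $O_n\le2$ and $|X_n-X_{n-1}|\le1$. Also $H\Psi_n(0)\ge\beta_n-1$, so the recursion continues while $\beta_n\ge1$. By Theorem 6 it cannot continue forever.

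Fix integers $1\le l\le m$, let $R>m+2$, and let $N$ be the first $n$ with $\beta_n\le m+2$. Then $\beta_n>m+1$ for all $n\le N$. From $X_n^2=Y_n^2-2\beta_nO_n-O_n^2$ and (6) we get
$$
\mathbb EX_n^2-\mathbb EX_{n-1}^2=1-2(\beta_{n-1}^2-\beta_n^2)+2\Delta_n^2-\mathbb EO_n^2 .
$$
Sum over $n\le N$ and use $\sum_{n\le N}\mathbb EO_n=2(R-\beta_N)$. For a constant $C_m$ depending only on $m$, this yields
$$
N\ \ge\ 2R^2+2R-\sum_{n\le N}\mathbb E\big[O_n-O_n^2\big]-2\sum_{n\le N}\Delta_n^2-C_m. \tag{7}
$$
It remains to show that the two sums are small compared with $R$.

### A.2 The Walls Move Slowly

Say that there is a *contact* at time $n$ if $|X_n|=\beta_n$. A positive overshoot implies a contact.

Let $j<n\le\min\{j+m,N\}$, and let $\sigma$ be the sign of $X_j$, with $\sigma=1$ if $X_j=0$. Between times $j$ and $n$, the walk can reach only the wall on side $\sigma$. Unrolling the clipping gives
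$$
\sum_{i=j+1}^nO_i=\max_{j\le i\le n}\big(|X_j|+\sigma(U_i-U_j)-\beta_i\big)_+ . \tag{8}
$$
The right side is at most $\beta_j-\beta_n+\max_{j\le i\le n}|U_i-U_j|$. By (6), the left side has mean $2(\beta_j-\beta_n)$. Doob's $L^2$ inequality therefore gives $\beta_j-\beta_n\le2\sqrt{n-j}$.

A contact at time $n\le N$ requires $n>m$. If it is on side $\sigma$, then for every $j\in[n-m,n]$ we have $\beta_n\le\beta_j+\sigma(U_n-U_j)$, and so $\sigma(U_n-U_j)\ge-2\sqrt{n-j}$. The probability of a contact at time $n$ is thus at most
$$
\pi_m:=2\,\mathbb P\big(U_i\ge-2\sqrt i\ \text{ for all }i\le m\big).
$$
By the law of the iterated logarithm, $\pi_m\to0$. Since $O_n\le2$, (6) gives $\Delta_n\le\pi_m$. In particular, $\sum_{n\le N}\Delta_n^2\le\pi_mR$.

### A.3 Most Overshoots Are Nearly Integers

Call a contact *fresh* if none of the previous $l$ times is a contact. At a fresh contact we use the bound $O_n-O_n^2\le\frac14$.

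At any other contact $n$, the previous contact $j\ge n-l$ was with the same wall, and no clipping occurred in between. So $O_n$ equals $\beta_j-\beta_n$ plus an integer. For $x\ge0$, the quantity $x-x^2$ is at most the fractional part of $x$. Hence
$$
O_n-O_n^2\le\beta_j-\beta_n\le l\pi_m .
$$

We now count contacts. Let $\mu_s:=\mathbb E\max_{0\le i\le s}U_i$, so that $\mu_1=\frac12$ and $\mu_s\to\infty$. For $s\le m$, (8) shows that a contact at a time $j\le N-s$ is followed by a total overshoot of conditional mean at least $\mu_s$ in the next $s$ steps. The expected total overshoot up to time $N$ is at most $2R$.

Taking $s=1$, the expected number of contacts is at most $4R+1$. Fresh contacts are more than $l$ steps apart, so taking $s=l$, their expected number is at most $2R/\mu_l+1$. Substituting these bounds in (7) gives
$$
\limsup_{R\to\infty}\frac{2R^2+2R-N}{R}\ \le\ (4l+2)\pi_m+\frac1{2\mu_l}.
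$$
The recursion runs for at least $N$ steps for every choice of $l$ and $m$. Letting $m\to\infty$ and then $l\to\infty$ completes the proof. ∎
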